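\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist[enumerate]{label=(\roman*),leftmargin=2.4em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{informal}[theorem]{Informal Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cc}{\mathfrak c}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\non}{non}
\DeclareMathOperator{\cov}{cov}

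\title{Non-Uniform Learnability of Binary Classifiers\\ Is Independent of ZFC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-uniform PAC learning is the textbook model of binary classification in
which the sample size may depend on the hypothesis that the learner competes
with. We show that learnability in this model can be independent of ZFC, with
no restriction on the learner's outputs or use of randomness. There is an
explicit closed subset of the plane whose vertical sections form a learnable
class if and only if the continuum hypothesis holds. If it holds, a
deterministic proper learner succeeds on every Borel distribution. If it fails,
no randomized improper learner achieves even weak learning on finitely
supported distributions. The same class gives independence for non-uniform
online and positive-only learning. A second closed class is learnable if and
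only if $2^{\aleph_0}<\aleph_\omega$. The learnability of a third is not
determined by cardinal arithmetic. All three come from one ZFC theorem that
converts reconstruction problems into classification problems. It follows that
no criterion whose quantifiers range over countable sequences of points and
hypotheses characterizes non-uniform learnability. For analytic classes on
countable domains, by contrast, we give such a characterization by trees.
\end{abstract}

\tableofcontents

\section{Introduction}

PAC learning \cite{Val84} asks for one sample size that serves every target in
a class. Decision trees, polynomial threshold functions, and neural networks
all fail this test when their size is unbounded. They are still useful, because
their simple members can be learned from few examples. Benedek and Itai
\cite{BI94} captured this by letting the sample size depend on the hypothesis.
The resulting guarantee is the one that structural risk minimization provides,
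and it is a standard part of the theory \cite[Chapter~7]{SB14}.

We identify a classifier with the set of points it labels $1$. Its error under
a distribution $\cD$ on $\cX\times\{0,1\}$ is
$\err_\cD(h)=\Pr_{(x,z)\sim\cD}[h(x)\ne z]$.

\begin{problem}[Non-uniform PAC learning]\label{prob}
Given a class $\cH$, find a learner $\mathcal A$ and a function
$m(\varepsilon,\delta,h)$ with the following property. For all
$\varepsilon,\delta\in(0,1)$, all $h\in\cH$, all distributions $\cD$, and all
$n\ge m(\varepsilon,\delta,h)$, a sample $S\sim\cD^n$ satisfies
$\err_\cD(\mathcal A(S))\le\err_\cD(h)+\varepsilon$ with probability at least
$1-\delta$.
\end{problem}

\noindent
Measurability aside, Problem~\ref{prob} is solvable exactly when $\cH$ is a
countable union of classes of finite VC dimension \cite{BI94,SB14}. This
criterion asks for a decomposition, but it does not say how to recognize that
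none exists. In PAC learning, failure is certified by shattered sets. In
universal learning, slow rates are certified by infinite trees \cite{BHMvHY21}.
One would like a similar certificate here.

For some learning problems, set theory stands in the way of such certificates.
Ben-David, Hrube\v s, Moran, Shpilka, and Yehudayoff \cite{BHMSY19} proved that
ZFC does not decide the learnability of an instance of \emph{estimating the
maximum} (EMX). Independence results for class-ratio, bandit, and proper
multiclass learning followed \cite{FR20,HY23,ADDST25}. Recently, Ben-David,
Mansouri, and Mehrotra \cite{BMM26} obtained one for a class of binary
classifiers, and asked whether their method reaches other models. Their learner
must be deterministic and proper, and it sees only an unordered sample of
positive examples from a domain of size $\aleph_\omega$. Once randomness is
allowed, ZFC proves that their class is learnable. This leaves the basic case:

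\begin{quote}\centering
\emph{Can set theory govern the learnability of a concrete class in ordinary
binary classification, with labeled examples and an unrestricted learner?}
\end{quote}

\subsection{Our Contributions}

We show that it can. The word ``concrete'' matters, since any statement of set
theory can be written into the definition of a class. We therefore use
\emph{closed classes}. These are the classes $\{R_w:w\in\R\}$ over the domain
$\R$, where $R\subseteq\R^2$ is closed and $R_w=\{x:(w,x)\in R\}$. A closed
class is specified by a countable list of rational rectangles. Every closed set
is the zero set of a nonpositive $C^\infty$ function $F$, so a closed class is
also a one-parameter family of smooth threshold classifiers
$x\mapsto\mathbf 1\{F(w,x)\ge0\}$.

\begin{informal}[Learnability Is Independent of ZFC; see
Theorem~\ref{thm:main}]\label{inf:main}
There are explicit closed classes $\cH_1,\cH_2,\cH_3$ for which ZFC proves the
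following.
\begin{enumerate}
\item $\cH_1$ is non-uniformly learnable if and only if the continuum
hypothesis (CH) holds.
\item $\cH_2$ is non-uniformly learnable if and only if
$2^{\aleph_0}<\aleph_\omega$.
\item $\cH_3$ is non-uniformly learnable under Martin's axiom, but not after
adding $\aleph_2$ or more Cohen reals.
\end{enumerate}
\end{informal}

\noindent
The two outcomes are far apart. In the learnable case, a deterministic proper
learner succeeds on \emph{all Borel distributions}, and its error is a
measurable random variable. The results of \cite{BHMSY19,BMM26} instead
restrict the support to be finite or countable. The class is then also
learnable online and from positive examples. In the other case, no learner
achieves even weak learning on finitely supported distributions. Independence
therefore holds in every model between these extremes.

The condition in (ii) is the one that governs EMX on the real line, so that
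problem is equivalent to a binary classification problem. Part~(iii) is of a
different kind. In \cite{BHMSY19,BMM26}, the two models of ZFC disagree on the
size of the continuum. For $\cH_3$, they can have the same cardinals and agree
on $2^\lambda$ for every $\lambda$.

Earlier independence results exclude dimensions of \emph{finite character}.
That would say little here, because every countable class is non-uniformly
learnable. The natural candidates are infinite objects, such as the trees of
\cite{BHMvHY21}. Say that a property has \emph{countable character} if it can
be stated by quantifying over integers, points, hypotheses, and infinite
sequences of these.

\begin{informal}[No Countable-Character Characterization; see
Theorem~\ref{thm:character}]
No property of countable character characterizes non-uniform learnability. If
ZFC is consistent, it cannot prove such a characterization even for closed
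classes.
\end{informal}

\paragraph{Domain size and learnability.}
On countable domains a certificate does exist for all analytic classes, and in
particular for all Borel classes. It is the VCL tree of \cite{BHMvHY21}, with
the added demand that its infinite branches be realized in the class.

\begin{informal}[Countable Domains; see Theorem~\ref{thm:countable}]
An analytic class on a countable domain is non-uniformly learnable if and only
if it has no VCL tree all of whose infinite branches are realized.
\end{informal}

\paragraph{A general criterion.}
The three parts of Informal Theorem~\ref{inf:main} are instances of
Theorem~\ref{thm:transfer}. In a \emph{reconstruction problem}, a decoder
receives a message and names a small set that should contain a hidden item. The
\emph{value} of the problem counts the misses that no decoder can avoid. From
any sequence of such problems with positive values, we build a binary class
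that is learnable exactly when the values are bounded.

\subsection{Technical Overview}

We describe the case of CH, and then explain how it generalizes.

\paragraph{Learnability as a coloring problem.}
Let $\cB$ be a family of finite subsets of a set $V$, closed under subsets, and
call its members \emph{blocks}. Take $\cB$ as the domain, and let $h_v$ label a
block positive when it contains $v$. The class $\{h_v:v\in C\}$ has finite VC
dimension exactly when the blocks inside $C$ have bounded size. So we ask
whether $V$ has a coloring with countably many colors in which each color has
its own bound on the size of its blocks.

\paragraph{An obstruction to classical constructions.}
Many theorems say that, if CH fails, every countable coloring of some space has
a monochromatic finite configuration of a given kind. This is not enough for
us. We need arbitrarily large blocks \emph{in a single color}. Placing larger
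and larger configurations side by side does not help, because a color can
record the size of the configuration it is used on. Each hypothesis must take
part in configurations of all sizes.

\paragraph{A central construction.}
An element $v\in V$ is an infinite sequence. Its $N$th term is a tuple of $N+1$
reals, one of which is marked. Think of the mark as a guess that this real
comes first in an unknown well-order. The members of a block of level $N$ have
the same $N$th tuple and mark different positions of it. At each earlier level,
they have the same marked real, and their tuples of unmarked reals differ in
every coordinate.

\paragraph{Learnability.}
Under CH, fix a well-order in which each real has countably many predecessors.
Give one color to the sequences whose guesses are all right. A block contains
at most one of them. Any other sequence is wrong at some level $i$, where an
unmarked real is one of the countably many reals at or below the marked one.
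Color the sequence by $i$, the position of this unmarked real, and its index in
that countable set. Members of a block of level $N>i$ share the marked real at
level $i$, so at most one of them has this color. Blocks of level at most $i$
have at most $i+1$ members.

The coloring need not be measurable, but the error of the learner is. Under a
fixed distribution, only countably many $v$ occur with positive probability,
and almost surely no other $v$ occurs in two sample blocks. The learner
consults the coloring only on elements that it has seen twice.

\paragraph{Nonlearnability.}
Suppose CH fails. Given a coloring, we build a sequence with no color, using
level $N$ to escape color $N$. For each tuple, some position must be hard to
mark in color $N$, since otherwise we could assemble a large block. A free-set
argument then finds one real that is hard to mark in uncountably many otherwise
disjoint tuples. The difficulty is that the escape at level $N$ works only if
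the \emph{earlier} unmarked reals avoid an exceptional set, and this set depends
on the tuple chosen at level $N$. We show that the choices for all levels can
be drawn from a countable tree of marked reals, with one exceptional set per
node. All exceptional sets are then known in advance and can be avoided.

\paragraph{Other axioms.}
Exchanging the roles of the marked and unmarked reals turns the guesses into
Kuratowski's free-set problem, which gives the threshold $\aleph_\omega$.
Replacing countable sets by countable unions of boundedly branching trees gives
the class that is sensitive to Martin's axiom.

\section{Preliminaries}

We write $\N=\{1,2,\dots\}$, $[r]=\{1,\dots,r\}$, and $\cc=2^{\aleph_0}$. For a
tuple $a$, the tuple $a_{-j}$ is obtained by deleting its $j$th entry.

\subsection{Non-uniform learning}

Unless stated otherwise, domains are standard Borel spaces, and hypotheses and
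distributions are Borel. Learners may be randomized and improper. For each
distribution under consideration, we require the error of the output to be
measurable for the completed law of the sample and the random seed. On a domain
with no Borel structure, we use countably supported distributions, as in
\cite{BMM26}.

\begin{definition}[Notions of learnability]\label{def:notions}
A class $\cH$ is
\begin{enumerate}
\item \emph{learnable} if Problem~\ref{prob} has a solution;
\item \emph{learnable from positive examples} if there are a learner and a
function $m(\varepsilon,\delta,\ell)$ such that, for every $\ell\in\cH$ and
every distribution $\mu$ on $\cX$ with $\mu(\ell)>0$, the output $h$ on
$n\ge m(\varepsilon,\delta,\ell)$ draws from $\mu(\cdot\mid\ell)$ satisfies
$\mu(h\triangle\ell)\le\varepsilon$ with probability at least $1-\delta$;
\item \emph{online learnable} if some deterministic online learner makes at
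most $m(\ell)<\infty$ mistakes on every sequence labeled by $\ell\in\cH$;
\item \emph{weakly learnable} if there is a learner such that each $\ell\in\cH$
has $n\in\N$ and $\gamma>0$ for which $n$ examples labeled by $\ell$ give
expected error at most $1/2-\gamma$ under every finitely supported
distribution.
\end{enumerate}
\end{definition}

\noindent
Let $\cH_\cap$ be the class of finite intersections of members of $\cH$,
including $\cX$. We call $\cH$ \emph{fully learnable} if it is learnable by a
deterministic proper learner, it is online learnable, and $\cH_\cap$ is
learnable from positive examples by a deterministic proper learner that ignores
the order of the sample. The last requirement is the non-uniform version of the
model in \cite{BMM26}. A fully learnable class satisfies (i)--(iv).

A class is \emph{$\sigma$-VC} if it is a countable union of classes of finite
VC dimension. For countably supported distributions, every $\sigma$-VC class is
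learnable \cite[Theorem~7.2]{SB14}. The converse is also standard, and
Appendix~\ref{app:prelim} proves it in the following form.

\begin{lemma}\label{lem:necessary}
A class that satisfies any one of (i)--(iv) is $\sigma$-VC.
\end{lemma}

\subsection{Set-theoretic background}

CH is the statement $\cc=\aleph_1$. If ZFC is consistent, then it is consistent
with the generalized continuum hypothesis (GCH), and also with
$\cc>\aleph_\omega$ \cite{Jec03}.

\paragraph{Free sets.}
Let $H$ assign a countable subset of $A$ to each $k$-element subset of $A$. A
set $F$ of size $k+1$ is \emph{free} if $a\notin H(F\setminus\{a\})$ for all
$a\in F$.

\begin{theorem}[Kuratowski \cite{Kur51}; see {\cite[\S46]{EHMR84}}]
\label{thm:kur}
Let $k\ge1$. Every such $H$ has a free set if and only if
$|A|\ge\aleph_{k+1}$.
\end{theorem}

\paragraph{Category.}
A set is \emph{meager} if it is a countable union of nowhere dense sets. In
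Cantor space, $\non(\cM)$ is the least size of a nonmeager set, and $\cov(\cM)$
is the least number of meager sets that cover the space. The Kuratowski--Ulam
theorem states that if $M\subseteq A\times A'$ is meager, for Polish spaces $A$
and $A'$, then the set of $a\in A$ whose section $M_a$ is nonmeager is meager
\cite[\S8.K]{Kec95}.

\paragraph{Martin's axiom and Cohen reals.}
A partial order is \emph{ccc} if each set of pairwise incompatible elements is
countable. Martin's axiom (MA) states that, in a ccc partial order, any family
of fewer than $\cc$ dense sets is met by a filter. Under GCH, for each regular
$\kappa\ge\aleph_2$, some ccc forcing of size $\kappa$ yields MA and
$\cc=\kappa$ \cite[Chapter~16]{Jec03}. Adding $\kappa\ge\aleph_2$ Cohen reals
is also a ccc forcing of size $\kappa$. It yields $\non(\cM)=\aleph_1$ and
$\cov(\cM)\ge\kappa$ \cite[\S11.3]{Bla10}.

\section{Formal Statements of Our Results}

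We begin with the main theorem, which is proved in Appendix~\ref{app:main}.

\begin{theorem}[Learnability Is Independent of ZFC]\label{thm:main}
There are explicitly defined closed classes $\cH_1,\cH_2,\cH_3$ for which ZFC
proves the following. Each class either is fully learnable or satisfies none of
the four notions in Definition~\ref{def:notions}. Moreover:
\begin{enumerate}
\item $\cH_1$ is learnable if and only if $\cc=\aleph_1$.
\item $\cH_2$ is learnable if and only if $\cc<\aleph_\omega$.
\item $\cH_3$ is learnable if MA holds, and is not learnable if
$\non(\cM)<\cov(\cM)$.
\end{enumerate}
The same holds for three classes of homogeneous halfspaces on $\sigma$-compact
subsets of the Hilbert space $\ell_2$.
\end{theorem}

\noindent
So, if ZFC is consistent, it decides the learnability of none of these classes.
For $\cH_3$, start with a model of GCH and a regular $\kappa\ge\aleph_2$, and
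take the two ccc extensions described above. They have the same cardinals, and
the usual count of names gives $2^\lambda=\max\{\kappa,\lambda^+\}$ in both,
for every infinite $\lambda$. The class $\cH_3$ is learnable in exactly one of
them.

\begin{remark}[Borel learners]\label{rem:borel}
Our learners have measurable errors, but their predictions are not Borel
functions of the sample. This is unavoidable. The assertion that a given Borel
learner weakly learns a given closed class is $\Pi^1_1$, so it persists in
forcing extensions \cite[Chapter~25]{Jec03}. After adding $\aleph_{\omega+1}$
Cohen reals, none of our classes is weakly learnable. Hart \cite{Har19} showed
that EMX on the unit interval has no Borel learner either.
\end{remark}

Next we define countable character. The \emph{sequence structure} of a class
$\cH$ over $\cX$ has the six sorts $\N,\cX,\cH,\N^\N,\cX^\N,\cH^\N$. It is
equipped with arithmetic on $\N$, the relation $x\in h$, and the evaluation of
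sequences. A property has \emph{countable character} if it is expressed by a
first-order sentence about this structure. Examples are having finite VC
dimension, being countable, and having an infinite Littlestone tree. The next
theorem is proved in Appendix~\ref{app:character}.

\begin{theorem}[No Countable-Character Characterization]\label{thm:character}
The following hold.
\begin{enumerate}
\item In ZFC, there are a learnable class and a nonlearnable class whose
sequence structures satisfy the same first-order sentences.
\item If ZFC is consistent, then there are two models of ZFC in which $\cH_1$
has the same sequence structure, and $\cH_1$ is learnable in exactly one of
them.
\end{enumerate}
\end{theorem}

Consider an infinite rooted tree in which each node of depth $k-1$ carries $k$
points of $\cX$ and has one child for each of the $2^k$ labelings of these
points. We call it a \emph{complete VCL tree} for $\cH$ if, for every infinite
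branch, a single member of $\cH$ agrees with all labelings along the branch. A
nonempty class on a countable domain is \emph{analytic} if it is the image of a
continuous map $\N^\N\to\{0,1\}^\cX$. Appendix~\ref{app:countable} proves the
following.

\begin{theorem}[Countable Domains]\label{thm:countable}
In ZFC, an analytic class on a countable domain is learnable if and only if it
has no complete VCL tree.
\end{theorem}

We now state the general criterion behind Theorem~\ref{thm:main}.

\begin{definition}[Reconstruction problems]\label{def:problem}
A \emph{reconstruction problem} $\Pi=(Y,P,\Phi,Q)$ consists of a set $Y$ of
\emph{messages}, a set $P$ of \emph{items}, a nonempty countable family $\Phi$
of partial maps from $P$ to $\Lambda^s$, and a nonempty set
$Q\subseteq(Y\times P)^r$ of \emph{lists}. The set $\Lambda$ and the integers
$r,s\ge1$ are fixed for $\Pi$.
\begin{enumerate}
\item For $f\in\Phi$, a tuple $(p^1,\dots,p^m)$ of items is \emph{$f$-spread}
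if $f$ is defined on its entries, and $f(p^l)$ and $f(p^{l'})$ differ in all
$s$ coordinates whenever $l\ne l'$. It is \emph{spread} if it is $f$-spread for
some $f\in\Phi$.
\item A set of items is \emph{$n$-narrow} if it contains no spread tuple longer
than $n$, and \emph{narrow} if this holds for some $n$. It is \emph{small} if
it is a countable union of narrow sets.
\item A \emph{decoder} $T$ assigns a small set $T(y)\subseteq P$ to each
$y\in Y$. It \emph{misses} $(y,p)$ if $p\notin T(y)$. The \emph{value}
$\val(\Pi)$ is the least $d$ such that some decoder misses at most $d$
positions of every list.
\end{enumerate}
\end{definition}

\noindent
Subsets and countable unions of small sets are small. In the simplest case,
$s=1$ and $\Phi$ contains only the identity, and then small means countable.

Given problems $\Pi_N=(Y_N,P_N,\Phi_N,Q_N)$ with parameters $r_N,s_N$, let
\[
V=\prod_{N\ge1}\bigl(Q_N\times[r_N]\bigr).
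\]
We say that $(q,j)\in Q_N\times[r_N]$ \emph{selects} the $j$th pair of the list
$q$. For $v\in V$, write $v_N=(q_N(v),j_N(v))$, and let $(y_N(v),p_N(v))$ be
the pair that $v_N$ selects.

\begin{definition}[Blocks]\label{def:block}
A finite set $K\subseteq V$ is a \emph{block of level $N$} if
\begin{enumerate}
\item its members have the same list $q_N$ and pairwise distinct positions
$j_N$; and
\item for each $i<N$, its members have the same message $y_i$, and the tuple
$(p_i(v))_{v\in K}$ is spread.
\end{enumerate}
Let $\cB$ be the set of blocks of all levels. The \emph{block class} has domain
$\cB$. It consists of $\varnothing$ and the hypotheses
$h_v=\{K\in\cB:v\in K\}$ for $v\in V$.
\end{definition}

\noindent
Subsets of blocks are blocks, and every singleton is a block of level $1$. The
following theorem is proved in Appendix~\ref{app:transfer}.

\begin{theorem}[Learnability from Reconstruction]\label{thm:transfer}
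Suppose that $\val(\Pi_N)\ge1$ for every $N$.
\begin{enumerate}
\item If $\sup_N\val(\Pi_N)<\infty$, then there are sets
$V_1\subseteq V_2\subseteq\cdots$ with
\begin{equation}\label{eq:filtration}
\bigcup_k V_k=V\qquad\text{and}\qquad
|K\cap V_k|\le k\quad(K\in\cB,\ k\in\N).
\end{equation}
\item If $\sup_N\val(\Pi_N)=\infty$, then in every countable cover of $V$, some
member contains arbitrarily large blocks.
\end{enumerate}
Consequently, the block class is $\sigma$-VC if and only if
$\sup_N\val(\Pi_N)<\infty$.
\end{theorem}

\section{Conclusion}

Set-theoretic independence occurs in supervised binary classification on the
real line, for closed classes and unrestricted learners. Non-uniform
learnability can be equivalent to CH, and it can depend on more than cardinal
arithmetic. It has a characterization by trees for analytic classes on
countable domains, but no characterization of countable character in general.

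Our results concern non-uniform guarantees, and they do not settle the
questions of \cite{BMM26} about uniform positive-only learning. They also raise
new ones. For each finite $k\ge2$, is some closed class learnable exactly when
$\cc\le\aleph_k$? Our classes necessarily have infinite VC dimension. Can
non-uniform learnability from positive examples, by unrestricted learners, be
equivalent to CH for a closed class of finite VC dimension?

\section*{AI Disclosure}

This paper, including its proofs, was produced by an AI system.

\appendix

\section{Extended Preliminaries}\label{app:prelim}

The proof of Lemma~\ref{lem:necessary} is the usual no-free-lunch argument, as
in \cite{BI94,SB14}.

\begin{proof}[Proof of Lemma~\ref{lem:necessary}]
Suppose that $\cH$ is weakly learnable. For $n,t\in\N$, let $\cH_{n,t}$ consist
of the targets for which $n$ examples give expected error at most $1/2-1/t$
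under every finitely supported distribution. These classes cover $\cH$. Suppose
that $\cH_{n,t}$ shatters $nt$ points. Take the uniform distribution on them
and a uniformly random labeling. The learner errs with probability $1/2$ on
each unobserved point, so its average error is at least
$\frac12(1-1/t)>1/2-1/t$. This is a contradiction, so $\cH$ is $\sigma$-VC.

Learnability implies weak learnability, by taking $\varepsilon=\delta=1/8$.

Given a learner from positive examples and $n$ labeled examples, return
$\varnothing$ if fewer than $n/8$ are positive. Otherwise run the learner on
the positive ones. Let $n\ge\max\{128,8m(1/16,1/16,\ell)\}$. Conditionally on
the second branch, the expected error is at most $1/8$. If $\mu(\ell)\le1/4$,
the first branch has error at most $1/4$. If $\mu(\ell)>1/4$, Chebyshev's
inequality bounds the probability of the first branch by $16/n\le1/8$. In both
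cases the expected error is at most $1/4$, so $\cH$ is weakly learnable.

Finally, a deterministic online learner can be forced to err on every point of
a shattered set. The targets with mistake bound at most $m$ therefore form a
class of VC dimension at most $m$.
\end{proof}

\section{Related Work}

\paragraph{Non-uniform learning.}
The model and its characterization by countable unions go back to \cite{BI94}.
Lu \cite{Lu23} proved the analogous characterization of non-uniform online
learning, with Littlestone dimension in place of VC dimension. Non-uniform
proper learning from positive examples is studied in \cite{BMMZ26}.
Theorem~\ref{thm:main} shows that ZFC need not decide whether a closed class
has either kind of decomposition.

\paragraph{Independence of learnability.}
Kuratowski's theorem underlies the monotone compression schemes of
\cite{BHMSY19}, as Hart \cite{Har19} explains, and the problems that define
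$\cH_2$ are a version of those schemes. The proof in \cite{BMM26} uses the
Erd\H os--Rado theorem, which we do not need. Caro \cite{Car21} showed that PAC
learnability of computable binary classes can be undecidable in the senses of
G\"odel and Turing, and asked about non-uniform models. The statements involved
there are arithmetical, so forcing cannot change their truth values.

\paragraph{Measurability.}
CH has long been used to construct classes of finite VC dimension on which some
consistent learning rule fails \cite{BEHW89}, and such a class now exists in
ZFC \cite{CFR26}. These results concern particular rules. Our lower bounds
apply to all learners and use only finitely supported distributions.

\paragraph{Set-theoretic ingredients.}
Equivalents of CH in terms of decompositions and set mappings are classical
\cite{Sie34,EK43,Fre86}, and Lemma~\ref{lem:twosided} is a standard free-set
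argument. Devoting one coordinate of an infinite sequence to each requirement
is familiar from Borel combinatorics \cite{KST99}. Covering reals by boundedly
branching trees was studied in \cite{NR93}, and our use of MA is a routine
finite-condition argument. The proof of Theorem~\ref{thm:countable} follows the
kernel argument used for covering theorems such as Solecki's \cite{Sol94}. The
main new ingredient is Theorem~\ref{thm:transfer}.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $A=\prod_{i\ge0}\mathbb Z/(i+2)\mathbb Z$. This is a compact group
homeomorphic to Cantor space. A \emph{node} is a finite prefix $\sigma$ of an
element of $A$, and $[\sigma]$ is the set of elements that extend $\sigma$. For
each $N\ge1$ we define three reconstruction problems. Each has one list of
length $N+1$ for every $a\in A^{N+1}$.

\begin{itemize}
\item In $\Pi^1_N$, we take $Y=A$ and $P=A^N$, and the $j$th pair of the list
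is $(a_j,a_{-j})$. The family $\Phi$ contains only the identity of $A^N$, with
$s=N$.
\item In $\Pi^2_N$, we take $Y=A^N$ and $P=A$, and the $j$th pair is
$(a_{-j},a_j)$. The family $\Phi$ contains only the identity of $A$, with
$s=1$.
\item The problem $\Pi^3_N$ has the same messages, items, and lists as
$\Pi^1_N$, and again $s=N$. For all nodes $\sigma_1,\dots,\sigma_N$, the family
$\Phi$ contains the map on $[\sigma_1]\times\dots\times[\sigma_N]$ whose $i$th
coordinate is the symbol of $p_i$ that follows $\sigma_i$.
\end{itemize}

\begin{lemma}[Values]\label{lem:values}
All these problems have value at least $1$, and the following hold for every
$N$.
\begin{enumerate}
\item $\val(\Pi^1_N)=1$ if $|A|=\aleph_1$, and $\val(\Pi^1_N)=N+1$ if
$|A|\ge\aleph_2$. This remains true when $A$ is replaced by any uncountable
set.
\item $\val(\Pi^2_N)\le k$ if $\cc=\aleph_k$ with $k$ finite, and
$\val(\Pi^2_N)=N+1$ if $\cc\ge\aleph_\omega$.
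\item $\val(\Pi^3_N)=1$ under MA, and $\val(\Pi^3_N)=N+1$ if
$\non(\cM)<\cov(\cM)$.
\end{enumerate}
\end{lemma}

For each of the three sequences, $V$ is a copy of
$\prod_N(A^{N+1}\times[N+1])$, which is homeomorphic to Cantor space. We
identify it with the Cantor set in $[0,1]$. A \emph{presentation} of the block
class is a standard Borel space $\cX$ with a Borel map $x\mapsto K_x$ into the
finite subsets of $[0,1]$ whose range is $\cB$. The \emph{presented class}
consists of $\varnothing$ and the sets $h_v=\{x:v\in K_x\}$ for $v\in V$.

\begin{lemma}[Presentations]\label{lem:present}
Each of the three block classes can be presented as a closed class. Each can
also be presented as a class of homogeneous halfspaces on a $\sigma$-compact
subset of $\ell_2$.
\end{lemma}

\begin{lemma}[Learners]\label{lem:learners}
If there are increasing sets $V_k$ that satisfy \eqref{eq:filtration}, then
every presented class is fully learnable.
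\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $i=1,2,3$, let $\cH_i$ be the closed class that Lemma~\ref{lem:present}
gives for the sequence $(\Pi^i_N)_N$. If the values are bounded, then $\cH_i$
is fully learnable by Theorem~\ref{thm:transfer}(i) and
Lemma~\ref{lem:learners}. If they are unbounded, then the block class is not
$\sigma$-VC. Since $x\mapsto K_x$ is onto $\cB$, corresponding subclasses of
the block class and of $\cH_i$ have the same VC dimension. So $\cH_i$ is not
$\sigma$-VC, and Lemma~\ref{lem:necessary} excludes all four notions of
learnability. Parts (i)--(iii) now follow from Lemma~\ref{lem:values}. The same
argument applies to the halfspace presentations.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:values}}

The lower bounds in parts (i) and (iii) share the following step.

\begin{lemma}\label{lem:twosided}
Let $\mathcal I$ be a $\sigma$-ideal on $A$ and let $\kappa$ be an infinite
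cardinal. Suppose that every union of at most $\kappa$ members of $\mathcal I$
is disjoint from some set $B\notin\mathcal I$ with $|B|\le\kappa$. Let $H$ map
finite tuples from $A$ to members of $\mathcal I$. Then there is
$a\in A^{N+1}$ such that $a_l\notin H(b)$ whenever the entries of $b$ are all
among $a_1,\dots,a_{l-1}$ or all among $a_{l+1},\dots,a_{N+1}$.
\end{lemma}

\begin{proof}
Choose sets $B_1,\dots,B_{N+1}\notin\mathcal I$ of size at most $\kappa$, in
this order, so that $B_l$ is disjoint from $H(b)$ for every tuple $b$ from
$B_1\cup\dots\cup B_{l-1}$. This is possible because there are at most $\kappa$
such tuples. Then choose $a_{N+1},\dots,a_1$, in this order. Take $a_l\in B_l$
outside $H(b)$ for the countably many tuples $b$ from
$\{a_{l+1},\dots,a_{N+1}\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:values}]
We first identify the small sets, and then bound the values.

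\paragraph{Step 1 (Small sets).}
In $\Pi^2_N$, the small sets are the countable sets.

In $\Pi^1_N$, a set is small if and only if there is a countable
$E\subseteq A$ such that each of its members has a coordinate in $E$. Indeed,
each set $\{p:p_i=e\}$ is $1$-narrow. Conversely, every member of a narrow set
agrees in some coordinate with an entry of a longest spread tuple in that set.

In $\Pi^3_N$, narrow sets are nowhere dense, so small sets are meager. To see
this, suppose that $G$ is dense in $[\sigma_1]\times\dots\times[\sigma_N]$. By
extending the nodes, we may assume that they have a common length $n$, as large
as we like. For each of the $n+2$ possible next symbols $c$, choose a member of
$G$ in $[\sigma_1c]\times\dots\times[\sigma_Nc]$. These members form a spread
tuple.

In all three problems, $P$ is therefore not small, and every pair in
$Y\times P$ occurs in a list. So every value is at least $1$.

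\paragraph{Step 2 (Part (i)).}
If $|A|=\aleph_1$, fix a well-order $\prec$ of $A$ of type $\omega_1$, and set
\begin{equation}\label{eq:decoder}
T(y)=\{p\in A^N: p_i\preceq y\text{ for some }i\}.
\end{equation}
This set is small by Step~1. The decoder misses $(a_j,a_{-j})$ only if
$a_j\prec a_l$ for all $l\ne j$, and this holds for at most one $j$.

Now let $|A|\ge\aleph_2$ and let $T$ be a decoder. For each $y\in A$, take a
countable set $H(y)$ that contains a coordinate of every member of $T(y)$. Let
$H$ be empty on tuples of other lengths. Lemma~\ref{lem:twosided} applies to
the ideal of countable sets with $\kappa=\aleph_1$. It gives a tuple $a$ with
$a_l\notin H(a_j)$ for all $l\ne j$. So $T$ misses every position of the list
of $a$.

\paragraph{Step 3 (Part (ii)).}
If $\cc=\aleph_k$, Theorem~\ref{thm:kur} gives a map $H$ on the $k$-element
subsets of $A$ with no free set. Let $T(y)$ consist of the entries of $y$,
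together with $H(S)$ for every $k$-element set $S$ of entries of $y$. If $T$
missed $k+1$ positions $j$ of the list of $a$, then the corresponding points
$a_j$ would be distinct and would form a free set. So the value is at most $k$.

If $\cc\ge\aleph_\omega$, let $T$ be a decoder. For $|S|=N$, let $H(S)$ be the
union of $T(y)$ over all orderings $y$ of $S$. Theorem~\ref{thm:kur} gives a
free set $\{a_1,\dots,a_{N+1}\}$, and $T$ misses every position of its list.

\paragraph{Step 4 (Part (iii) under MA).}
Call $E\subseteq A$ \emph{binary} if no three of its points extend a common
node and have three different next symbols. In this case $\{p:p_i\in E\}$ is
$2$-narrow in $\Pi^3_N$. We claim that every $E\subseteq A$ with $|E|<\cc$ is a
countable union of binary sets. Given the claim, \eqref{eq:decoder} defines a
decoder for any well-order of type $\cc$, and it misses at most one position of
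each list.

To prove the claim, order by extension the finite partial maps $c$ from $E$ to
$\N$ whose color classes are binary. For each such $c$, choose $n$ so that the
points of its domain have distinct prefixes of length $n$. Record $n$ and the
finite set of pairs (prefix, color). There are countably many possible records.

Suppose that $c$ and $c'$ have the same record. Then $c\cup c'$ is a function.
Suppose that three of its points have the same color, extend a node $\sigma$,
and have different next symbols. If $|\sigma|\ge n$, they share a prefix of
length $n$, but at most two points of the domain have any given prefix. If
$|\sigma|<n$, replace each by the point in the domain of $c$ with the same
prefix. This gives a forbidden triple in $c$. Both cases are impossible, so $c$
and $c'$ are compatible, and the partial order is ccc.

Any point of $E$ can be added to a condition with an unused color. MA therefore
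gives a filter whose union colors all of $E$, and its color classes are binary.

\paragraph{Step 5 (Part (iii) when $\non(\cM)<\cov(\cM)$).}
Put $\kappa=\non(\cM)$ and fix a nonmeager set $B\subseteq A$ of size $\kappa$.
Given meager sets $M_\xi$ for $\xi<\kappa$, choose $g\in A$ outside all the
meager sets $M_\xi-b$ with $b\in B$. Then $B+g$ is nonmeager and avoids every
$M_\xi$. So Lemma~\ref{lem:twosided} applies to the meager ideal.

Let $T$ be a decoder. For $j\in[N+1]$, arrange the other indices in the order
\[
j+1,\ \dots,\ N+1,\ j-1,\ \dots,\ 1,
\]
and let $T_j(y)$ be the meager set $T(y)$ with its coordinates rearranged in
the same way. For $0\le t<N$, let $H(y,b_1,\dots,b_t)$ consist of all $b\in A$
such that, for some $j$, the section of $T_j(y)$ at $(b_1,\dots,b_t)$ is meager
and its section at $(b_1,\dots,b_t,b)$ is not. In the one-point space $A^0$,
meager means empty. By the Kuratowski--Ulam theorem, the values of $H$ are
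meager. Let $H$ be empty on other tuples, and take $a$ from
Lemma~\ref{lem:twosided}.

Fix $j$. For each $l\ne j$, the index $j$ and the indices arranged before $l$
all lie on the same side of $l$. By induction along the arrangement, the
successive sections of $T_j(a_j)$ at the points $a_l$ are meager. The last
section is therefore empty, which says that $a_{-j}\notin T(a_j)$. So $T$
misses all $N+1$ positions.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:present}}

\begin{proof}
In the three problems, each map in $\Phi$ is continuous and has an open domain,
so being spread is an open condition. Hence the tuples in $V^k$ that enumerate
a block of level $N$ without repetition form the intersection of a closed set
and an open set. This intersection is $\sigma$-compact. We thus obtain compact
sets $L_t\subseteq V^{k_t}$, for $t\in\N$, such that the nonempty blocks are
exactly the sets of entries of tuples in $\bigcup_tL_t$.

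Each $V^{k_t}$ is homeomorphic to the Cantor set, so we can place a
homeomorphic copy $L'_t$ of $L_t$ in $[2t,2t+1]$. For $x\in L'_t$, let $K_x$ be
the set of entries of the corresponding tuple. For all other $x\in\R$, let
$K_x=\varnothing$. This is a presentation. Put $R=\{(w,x):w\in K_x\}$. The part
of $R$ with $x\in L_t'$ is compact, and the intervals $[2t,2t+1]$ form a
locally finite family. So $R$ is closed. Its sections are $R_w=h_w$ for
$w\in V$ and $R_w=\varnothing$ otherwise.

For the second presentation, put $\phi(w)=(2^{-i}w^i)_{i\ge0}\in\ell_2$ for
$w\in[0,1]$. For a block $K$, write
\[
-\prod_{v\in K}(w-v)^2=\sum_i\alpha_iw^i,
\qquad\text{and set}\qquad \psi(K)=(2^i\alpha_i)_{i\ge0}.
\]
Then $\langle\phi(w),\psi(K)\rangle\ge0$ if and only if $w\in K$. The domain
$\psi(\cB)$ is $\sigma$-compact, because it consists of $\psi(\varnothing)$ and
continuous images of the sets $L_t$. The map $\psi$ is Borel and injective, so
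its inverse is Borel. The halfspaces with normal vectors $\phi(w)$ form the
presented class.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:learners}}

\begin{proof}
Let $\cH$ be the presented class. We do not assume that the sets $V_k$ are
measurable. For a sample of size $n\ge2$, put $k=\lfloor\sqrt n\rfloor$. On
smaller samples, the learners return $\varnothing$.

\paragraph{Step 1 (Reducing to a countable set).}
For a Borel distribution $\mu$ on $\cX$, let $V_\mu=\{v:\mu(h_v)>0\}$. For each
$t$, the numbers $\mu\{x:v\in K_x,\ |K_x|\le t\}$ have all finite sums over $v$
bounded by $t$. So $V_\mu$ is countable, and \eqref{eq:filtration} gives
\begin{equation}\label{eq:mass}
\sum_{v\in V_k\cap V_\mu}\mu(h_v)\le k.
\end{equation}
Draw $x_1,\dots,x_n$ independently from $\mu$, and let $U$ be the set of $v$
that lie in $K_{x_i}$ for at least two indices $i$. Given $x_i$, each of the
finitely many $v\in K_{x_i}\setminus V_\mu$ lies in another sample block with
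probability zero. By Fubini's theorem, $U\subseteq V_\mu$ almost surely. Thus
$U$ is a Borel function of the sample that takes countably many values outside
a null set.

Both learners below use $V_k$ only through $U\cap V_k$. For each fixed value of
$U$, they choose among finitely many hypotheses by a Borel rule. Their errors
are therefore measurable for the completed law of the sample.

\paragraph{Step 2 (Learning from labeled examples).}
Return a hypothesis $\hat h$ of least empirical error among $\varnothing$ and
the $h_v$ with $v\in U\cap V_k$. Break ties in favor of $\varnothing$, and then
by the order of $[0,1]$.

Let $\mu$ be the marginal of $\cD$ on $\cX$. Put
\[
g(h)=\err_\cD(h)-\err_\cD(\varnothing)
=\E_{(x,z)\sim\cD}\bigl[(1-2z)\mathbf 1\{x\in h\}\bigr],
\]
and let $\hat g(h)$ be its empirical version. Let
$\Delta=\sup_{v\in V_k\cap V_\mu}|\hat g(h_v)-g(h_v)|$, with $\Delta=0$ if there
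is no such $v$. The variance of $\hat g(h_v)$ is at most $\mu(h_v)/n$. Summing
the variances and using \eqref{eq:mass} gives $\E\Delta^2\le k/n$, so
$\E\Delta\le n^{-1/4}$.

We have $\hat g(\hat h)\le0$, and almost surely
$g(\hat h)\le\hat g(\hat h)+\Delta$. Hence $g(\hat h)\le g(h)+\Delta$ for every
$h$ with $\mu(h)=0$. Now let $v\in V_k\cap V_\mu$. If $v\in U$, then
$\hat g(\hat h)\le\hat g(h_v)$. If $v\notin U$, then at most one sample point
lies in $h_v$, so $\hat g(h_v)\ge-1/n\ge\hat g(\hat h)-1/n$. Altogether, for
$h=\varnothing$ and for every $h=h_v$ with $v\in V_k$, almost surely
\[
\err_\cD(\hat h)\le\err_\cD(h)+2\Delta+1/n.
\]
By Markov's inequality, $2\Delta+1/n>\varepsilon$ has probability at most
$3n^{-1/4}/\varepsilon$. If $k(v)$ is the least $k$ with $v\in V_k$, then
$m(\varepsilon,\delta,h_v)=\max\{k(v)^2,\lceil(3/(\varepsilon\delta))^4\rceil\}$
suffices. The second term alone suffices for $h=\varnothing$.

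\paragraph{Step 3 (Learning from positive examples).}
For finite $J\subseteq V$, let $h_J=\bigcap_{v\in J}h_v$. Every nonempty member
of $\cH_\cap$ has this form. On positive examples $x_1,\dots,x_n$, return
$h_{\hat J}$, where $\hat J=V_k\cap\bigcap_iK_{x_i}$. This rule is
deterministic and proper, and it ignores the order of the sample.

Let the target be $h_J$, and let $n$ be large enough that $J\subseteq V_k$.
Then $J\subseteq\hat J$, so the output makes no false positives. Apply Step~1
to the distribution $\nu$ of the positive examples, and put $\pi_v=\nu(h_v)$.
The error is at most $\sum_{v\in\hat J}(1-\pi_v)$, and
$\hat J\subseteq U\subseteq V_\nu$ almost surely. Since
$\pi^{n-1}(1-\pi)\le1/n$ on $[0,1]$, the expected error is at most
\[
\sum_{v\in V_k\cap V_\nu}\pi_v^n(1-\pi_v)
\le\frac1n\sum_{v\in V_k\cap V_\nu}\pi_v\le\frac kn\le\frac1{\sqrt n}.
\]
Markov's inequality gives the required guarantee.

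\paragraph{Step 4 (Learning online).}
The learner runs in phases $t=1,2,\dots$. In phase $t$, it predicts $0$ until
it errs on some $x$. It then tries the hypotheses $h_v$ with
$v\in K_x\cap V_t$ one at a time, dropping each at its first mistake. The phase
ends when none is left, so it has at most $t+1$ mistakes. If the target is
$h_v$ with $v\in V_t$, then phase $t$ cannot end, because $v$ is among its
candidates. The learner thus makes at most $\sum_{t\le k(v)}(t+1)$ mistakes. On
the target $\varnothing$ it makes none.
\end{proof}

\section{Proof of Theorem~\ref{thm:character}}\label{app:character}

\begin{proof}
(i) For an uncountable set $A$, let $\cH^A$ be the block class of
$(\Pi^1_N)_N$ built over $A$. By Lemma~\ref{lem:values}(i) and
Theorem~\ref{thm:transfer}, the class $\cH^{\omega_1}$ is $\sigma$-VC and
$\cH^{\omega_2}$ is not. So the first is learnable and the second is not.

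Each $v\in V$ mentions only countably many elements of $A$, which we call its
\emph{support}. The hypothesis $h_v$ determines $v$, since singletons are
blocks. Hence every element of the sequence structure has a countable support.
Let $g$ be a bijection between countable sets $E\subseteq\omega_1$ and
$E'\subseteq\omega_2$. Being a block depends only on equalities between
elements of $A$. So $g$ induces a bijection from the objects supported in $E$
to those supported in $E'$, and this bijection preserves atomic formulas.

We show by induction on formulas, for all such $g$ at once, that $g$ preserves
every formula with parameters supported in $E$. The connectives are immediate.
For an existential quantifier, take a witness on either side. Its support is
countable and both $\omega_1$ and $\omega_2$ are uncountable, so $g$ extends to
a bijection of countable sets that covers this support. The induction
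hypothesis gives a witness on the other side. Taking $g$ to be empty proves
(i).

(ii) Start with a model of ZFC in which CH fails. Force with the countable
partial maps from $\omega_1$ to $\R$. This forcing is countably closed, so it
adds no new countable sequences of old sets and preserves $\omega_1$
\cite[Chapter~15]{Jec03}. It adds a map from $\omega_1$ onto $\R$, so CH holds
in the extension. The two models have the same reals, the same closed set
defining $\cH_1$, the same hypotheses, and the same sequences of integers,
reals, and hypotheses. The sequence structure is therefore unchanged. By
Theorem~\ref{thm:main}(i), the class $\cH_1$ is learnable only in the
extension.
\end{proof}

\section{Proof of Theorem~\ref{thm:countable}}\label{app:countable}

\begin{proof}
On a countable domain, a class is learnable if and only if it is $\sigma$-VC.

Suppose that $\cH$ has a complete VCL tree and that $\cH=\bigcup_m\cH^m$, where
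each $\cH^m$ has finite VC dimension. Choose distinct integers $k_m$, with
$k_m$ larger than the VC dimension of $\cH^m$. Descend the tree, and at depth
$k_m-1$ choose a labeling that no member of $\cH^m$ realizes. Some $h\in\cH$
agrees with the resulting branch, but it lies in no $\cH^m$. This is a
contradiction.

Conversely, suppose that $\cH=g(\N^\N)$ for a continuous $g$, and that $\cH$ is
not $\sigma$-VC. For a finite sequence $u$ of integers, let $[u]$ be the set of
its infinite extensions. Call $u$ \emph{large} if $g([u])$ is not $\sigma$-VC.
Let $O$ be the union of the countably many sets $[u]$ for which $u$ is not
large. Then $g(O)$ is $\sigma$-VC. So for every large $u$, the class
$g([u]\setminus O)$ has infinite VC dimension.

We build the tree together with a large sequence at each node, starting with
the empty sequence. At a node of depth $k-1$ with sequence $u$, place $k$
points shattered by $g([u]\setminus O)$. For each labeling, choose
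$\beta\in[u]\setminus O$ such that $g(\beta)$ realizes it. By continuity,
$\beta$ has a prefix $u'$, longer than $u$, such that all members of $g([u'])$
realize this labeling. The sequence $u'$ is large because $\beta\notin O$.
Assign it to the corresponding child. Along an infinite branch, these sequences
increase to some $\beta^*\in\N^\N$, and $g(\beta^*)\in\cH$ agrees with the whole
branch.
\end{proof}

\section{Proof of Theorem~\ref{thm:transfer}}\label{app:transfer}

Part~(ii) uses two notions of size for sets of item sequences. For
$0\le a\le t$, let $P_{a,t}=P_{a+1}\times\dots\times P_t$. This is a one-point
set when $a=t$. For $G\subseteq P_{a,t}$ and $p\in P_{a+1}$, let
$G_p\subseteq P_{a+1,t}$ be the section of $G$ at $p$. Fix $m\ge1$ and
$\bar f=(f_{a+1},\dots,f_t)$ with $f_i\in\Phi_i$. We define both notions by
recursion on $t-a$.

\begin{itemize}
\item If $a=t$, then $G$ is \emph{null} if it is empty, and
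\emph{$(\bar f,m)$-thick} if it is nonempty.
\item If $a<t$, then $G$ is \emph{null} if $\{p:G_p\text{ is not null}\}$ is
small.
\item If $a<t$, then $G$ is \emph{$(\bar f,m)$-thick} if there is an
$f_{a+1}$-spread tuple of length $ms_{a+1}$ such that $G_p$ is
$((f_{a+2},\dots,f_t),m)$-thick for each of its entries $p$.
\end{itemize}

\begin{lemma}[Thick sets]\label{lem:thick}
The following hold.
\begin{enumerate}
\item Supersets of $(\bar f,m)$-thick sets are $(\bar f,m)$-thick, and every
$(\bar f,m)$-thick set has a finite $(\bar f,m)$-thick subset.
\item If $G^1,\dots,G^m$ are $(\bar f,m)$-thick, then there are
$\bar p^{\,l}\in G^l$ such that $(p^1_i,\dots,p^m_i)$ is $f_i$-spread for every
coordinate $i$.
\item If $G$ is not null, then for every $m$ there is an $\bar f$ such that $G$
is $(\bar f,m)$-thick.
\end{enumerate}
\end{lemma}

The next lemma shows how level $N$ escapes a set $C$ that has no large blocks.
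Its exceptional set $Z$ and its set $Y'$ of messages depend on the earlier
messages, but not on any item.

\begin{lemma}[Escaping at one level]\label{lem:escape}
Let $m=\val(\Pi_N)\ge1$, let $C\subseteq V$ contain no block of size $m$, and
let $\bar y\in Y_1\times\dots\times Y_{N-1}$. For $e\in Q_N\times[r_N]$, put
\[
G(e)=\bigl\{(p_1(v),\dots,p_{N-1}(v)):
v\in C,\ (y_1(v),\dots,y_{N-1}(v))=\bar y,\ v_N=e\bigr\}.
\]
Then there are a countable set $Y'\subseteq Y_N$ and a null set
$Z\subseteq P_{0,N-1}$ with the following property. For every
$\bar p\in P_{0,N-1}\setminus Z$, there is $y\in Y'$ such that the set
\[
\{p\in P_N:\text{some $e$ selects $(y,p)$ and has }\bar p\notin G(e)\}
\]
is not small.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Step~1 proves part~(i), Steps~2 and~3 prove part~(ii), and Step~4 proves the
final assertion.

\paragraph{Step 1 (Bounded values).}
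Suppose that $\val(\Pi_N)\le d$ for all $N$, and let $T_N$ be a decoder that
witnesses this. For each $y$, write $T_N(y)=\bigcup_nT_{N,n}(y)$, where
$T_{N,n}(y)$ is $n$-narrow. This is possible after inserting empty sets. Define
\[
W_0=\{v:p_N(v)\notin T_N(y_N(v))\text{ for all }N\},\qquad
W_{i,n}=\{v:p_i(v)\in T_{i,n}(y_i(v))\}.
\]
These countably many sets cover $V$. Let $K$ be a block of level $N$.

The members of $K\cap W_0$ select distinct positions of one list, and $T_N$
misses all these positions. So $|K\cap W_0|\le d$. If $N>i$, the members of
$K\cap W_{i,n}$ share a message $y$ at level $i$, and their items at this level
form a spread tuple in $T_{i,n}(y)$. So there are at most $n$ of them. If
$N\le i$, then $|K|\le\max\{r_1,\dots,r_i\}$.

We can thus list the sets as $W^1,W^2,\dots$, with integers $b_l\ge1$ such that
$|K\cap W^l|\le b_l$ for every block $K$. Let $V_k$ be the union of those $W^l$
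for which $b_1+\dots+b_l\le k$. Then \eqref{eq:filtration} holds.

\paragraph{Step 2 (A countable tree of messages).}
Suppose that the values are unbounded. Assume, for a contradiction, that $V$ is
covered by countably many sets, each with a finite bound on the size of the
blocks it contains. Assign these sets to distinct levels $N$ at which
$\val(\Pi_N)$ exceeds the bound, and assign the empty set to all other levels.
Since all values are positive, we obtain a cover $V=\bigcup_NC_N$ in which
$C_N$ contains no block of size $\val(\Pi_N)$.

For each $N$ and each message sequence $\bar y$ of length $N-1$, apply
Lemma~\ref{lem:escape} to $C_N$ and $\bar y$. Call the resulting sets
$Y'(\bar y)$ and $Z(\bar y)$. Let $\mathcal T$ be the smallest set of message
sequences that contains the empty sequence, and contains $(\bar y,y)$ whenever
$\bar y\in\mathcal T$ and $y\in Y'(\bar y)$. Then $\mathcal T$ is countable.

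\paragraph{Step 3 (A sequence outside the cover).}
We choose $e_N\in Q_N\times[r_N]$ for $N=1,2,\dots$. Write $(y_N,p_N)$ for the
pair that $e_N$ selects. After stage $N$, we maintain two conditions:
\begin{enumerate}[label=(\alph*)]
\item $(y_1,\dots,y_N)\in\mathcal T$;
\item for every $\bar w\in\mathcal T$ of length at least $N$, the section of
$Z(\bar w)$ at $(p_1,\dots,p_N)$ is null.
\end{enumerate}
Both hold for $N=0$, because every $Z(\bar w)$ is null.

At stage $N\ge1$, put $\bar y=(y_1,\dots,y_{N-1})$ and
$\bar p=(p_1,\dots,p_{N-1})$. Condition (b) for $\bar w=\bar y$ says that
$\bar p\notin Z(\bar y)$. Lemma~\ref{lem:escape} gives $y_N\in Y'(\bar y)$ and
a set $E\subseteq P_N$ that is not small. For each $p\in E$, some $e$ selects
$(y_N,p)$ and has $\bar p\notin G(e)$, where $G$ is defined from $C_N$ and
$\bar y$.

For each $\bar w\in\mathcal T$ of length at least $N$, condition (b) implies
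that only a small set of items $p$ make the section of $Z(\bar w)$ at
$(\bar p,p)$ non-null. Since $\mathcal T$ is countable, these sets do not cover
$E$. Choose $p_N\in E$ outside all of them, and let $e_N$ be a corresponding
$e$. Conditions (a) and (b) now hold for $N$.

Let $v=(e_1,e_2,\dots)\in V$. If $v$ belonged to $C_N$, then the definition of
$G$ at stage $N$ would give $(p_1,\dots,p_{N-1})\in G(e_N)$, contrary to the
choice of $e_N$. So $v$ lies in no $C_N$. This contradiction proves (ii).

\paragraph{Step 4 (VC dimension).}
In case~(i), each point of the domain lies in at most $k$ members of
$\{h_v:v\in V_k\}$. If this class shatters $t\ge1$ points, then $2^{t-1}\le k$.
So the block class is $\sigma$-VC.

For case~(ii), suppose that $C\subseteq V$ contains a block
$\{v_\tau:\tau\in\{0,1\}^t\}$ of size $2^t$. The sets
$K^i=\{v_\tau:\tau_i=1\}$, for $i\in[t]$, are blocks, and $h_{v_\tau}$ labels
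them by $\tau$. So $\{h_v:v\in C\}$ shatters $t$ points. A countable cover of
the block class induces one of $V$, and (ii) shows that some member has
infinite VC dimension.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:thick}}

\begin{proof}
We use induction on $t-a$. All three statements are immediate when $a=t$. Let
$a<t$, and write $f=f_{a+1}$ and $s=s_{a+1}$.

(i) The same spread tuple witnesses the thickness of any superset. To obtain a
finite thick subset, keep this tuple and a finite thick subset of the section
at each of its entries.

(ii) We choose the first coordinates $p^1,\dots,p^m$ in order, taking $p^l$
from the $f$-spread tuple of length $ms$ that witnesses the thickness of $G^l$.
The $f$-values of the entries of this tuple are distinct in each coordinate. So
for each $l'<l$, at most $s$ entries have an $f$-value that agrees with
$f(p^{l'})$ in some coordinate. This excludes at most $(l-1)s<ms$ entries.
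Hence we can make $(p^1,\dots,p^m)$ an $f$-spread tuple. Now apply the
induction hypothesis to the thick sections $G^l_{p^l}$.

(iii) The set $\{p:G_p\text{ is not null}\}$ is not small. By the induction
hypothesis, it is covered by the sets
$\{p:G_p\text{ is }(\bar f',m)\text{-thick}\}$, where $\bar f'$ ranges over the
countable set $\Phi_{a+2}\times\dots\times\Phi_t$. One of these sets is not
small, and hence not narrow. It therefore contains an $f'$-spread tuple of
length $ms$ for some $f'\in\Phi_{a+1}$. Then $G$ is $((f',\bar f'),m)$-thick.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:escape}}

\begin{proof}
Fix $\bar f\in\Phi_1\times\dots\times\Phi_{N-1}$. In Steps~1--3, thick means
$(\bar f,m)$-thick.

\paragraph{Step 1 (Few positions are thick).}
For each list $q\in Q_N$, fewer than $m$ positions $j$ have $G(q,j)$ thick.
Otherwise, apply Lemma~\ref{lem:thick}(ii) to $m$ such sets. Each resulting
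item sequence comes from a member of $C$. These $m$ members have the same list
$q$ and distinct positions at level $N$. At every earlier level, they have the
same message and their items form a spread tuple. They therefore form a block
of size $m$ in $C$, which is a contradiction.

\paragraph{Step 2 (Choosing a message).}
For $y\in Y_N$, let $U(y)$ be the set of items $p$ such that some $e$ selects
$(y,p)$ and $G(e)$ is not thick. If every $U(y)$ were small, then $U$ would be
a decoder. It could miss position $j$ of a list $q$ only when $G(q,j)$ is
thick. By Step~1 it would miss fewer than $m$ positions of each list, contrary
to $\val(\Pi_N)=m$.

So there is a message $y_{\bar f}$ such that $U=U(y_{\bar f})$ is not small.
For each $p\in U$, fix an $e_p$ that selects $(y_{\bar f},p)$ and for which
$G(e_p)$ is not thick.

\paragraph{Step 3 (One exceptional set for all items).}
Define
\[
Z_{\bar f}=\bigl\{\bar p\in P_{0,N-1}:
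\{p\in U:\bar p\notin G(e_p)\}\text{ is small}\bigr\}.
\]
We claim that $Z_{\bar f}$ is not thick. Otherwise it has a finite thick subset
$Z_0$, by Lemma~\ref{lem:thick}(i). The set of $p\in U$ with
$Z_0\not\subseteq G(e_p)$ is a finite union of small sets, so it is not all of
$U$. Hence some $G(e_p)$ contains $Z_0$ and is thick, contrary to the choice of
$e_p$.

\paragraph{Step 4 (Varying $\bar f$).}
Let $Y'$ be the countable set of all the messages $y_{\bar f}$, and let
$Z=\bigcap_{\bar f}Z_{\bar f}$. By Step~3 and Lemma~\ref{lem:thick}(i), the set
$Z$ is not $(\bar f,m)$-thick for any $\bar f$. So $Z$ is null, by
Lemma~\ref{lem:thick}(iii). If $\bar p\notin Z$, then $\bar p\notin Z_{\bar f}$
for some $\bar f$. By the definition of $Z_{\bar f}$, the message $y_{\bar f}$
has the required property.
\end{proof}

\end{document}
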